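\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\obs}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\kl}{\mathrm{d_{KL}}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Tight Lower Bounds for Learning Gaussians from Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
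\maketitle

\begin{abstract}
We determine how many samples are needed to learn a $d$-dimensional Gaussian with condition number $\kappa$ when a known mechanism hides some coordinates of each sample. We treat both models of Bhattacharyya, Daskalakis, Gouleakis and Wang (2025).
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]
\item[(i)] [\textbf{Self-censoring}] Suppose every pair of coordinates is seen with probability at least $\alpha$. For small $\alpha$ and $\eps$ with $\eps\le\alpha\kappa d$, the minimax sample complexity of learning to TV distance $\eps$ is
\[
\Theta\left(\frac{d^2\kappa^2}{\alpha^3\eps^2}\right),
\]
with absolute constants and no logarithmic factors. Thus the factor $\kappa^2$ in the known upper bound cannot be improved, and the dependence on $1/\alpha$ is cubic. The bound $\Omega(d^2\kappa^2/\eps^2)$ persists when the only censoring is a detection limit that hides at most $1\%$ of the values of each coordinate.
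\item[(ii)] [\textbf{Linear thresholding}] Suppose the covariance is known and any $k\lesssim d/\log\kappa$ coordinates are seen together with constant probability. For small $\eps$, the sample complexity of estimating the mean to Mahalanobis distance $\eps$ is $\Theta\big(d(1+\kappa/k^2)/\eps^2\big)$, with or without an anchoring set. The condition number therefore costs nothing exactly when $k\gtrsim\sqrt\kappa$.
\end{enumerate}
\end{abstract}

\section{INTRODUCTION}

Whether a measurement is recorded often depends on its value. An assay has a detection limit, a sensor has a working range, and a respondent skips a question because of what the answer would be. Such data are missing not at random. When the mechanism is known, the bias can often be corrected, and it remains to ask how much additional data the correction costs.

For complete data, $\Theta(d^2/\eps^2)$ samples are necessary and sufficient to learn a $d$-dimensional Gaussian in total variation (TV) distance, whatever its covariance. Up to logarithms the same is true when samples are either complete or entirely lost, and a constant fraction survive \cite{DGTZ18}. Bhattacharyya, Daskalakis, Gouleakis and Wang \cite{BDGW25} gave efficient algorithms for two models in which complete samples may never occur:
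\begin{itemize}[leftmargin=*]
\item Self-censoring (Section~\ref{sec:c1}): coordinate $i$ of $y\sim\gauss(\mu^*,\Sigma^*)$ is seen when $y_i$ lies in a known set $S_i$.
\item Linear thresholding (Section~\ref{sec:c2}): coordinate $i$ is seen when $y$ lies in a known halfspace.
\end{itemize}
Their bounds grow polynomially with the condition number $\kappa$ of the covariance. This could be an artifact of the method. For instance, their self-censoring algorithm estimates each entry of $\Sigma^*$ from two coordinates, ignores the rest of the sample, and loses $\kappa^2$ in a change of norm at the end. We show that every estimator suffers this loss. Our results compare with earlier work as follows.
\begin{itemize}[leftmargin=*]
\item Dependence on the condition number: \cite{BDGW25} prove the upper bound $\tilde O(d^2\kappa^2/\eps^2)$ when pairs of coordinates are seen with constant probability $\alpha$. They also prove a lower bound of order $\sqrt\kappa$ in two dimensions. In that example $\alpha=O(1/\sqrt\kappa)$, so it leaves open whether $\kappa$ matters at all for constant $\alpha$. We prove $\Omega(d^2\kappa^2/\eps^2)$ even for $\alpha=0.99$.
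\item Dependence on the observation probability: the upper bound of \cite{BDGW25} is stated for constant $\alpha$ and displays a factor $1/\alpha$, the waiting time for a visible pair. We show that this factor cannot hold uniformly in $\alpha$. The correct factor is $1/\alpha^3$.
\item Mean estimation: for linear thresholding, \cite{BDGW25} give an unspecified polynomial and no lower bound. We find the leading term, up to a factor depending only on $\alpha$.
\end{itemize}

\subsection{OUR CONTRIBUTIONS}

A missingness model is a measurable map $\obs:\R^d\to2^{[d]}$. A sample $y$ produces the observation $(A,y_A)$, where $A=\obs(y)$. Estimators know $\obs$ and must succeed with probability $2/3$. All our bounds concern the number of samples, with no restriction on running time. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsubsection{THE SAMPLE COMPLEXITY OF SELF-CENSORING}\label{sec:c1}

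Here $\obs(y)=\{i:y_i\in S_i\}$ for measurable sets $S_1,\dots,S_d\subseteq\R$. We use the hypothesis of \cite{BDGW25}.

\begin{assumption}\label{as:pair}
Under $\gauss(\mu^*,\Sigma^*)$, we have $\Pr[y_i\in S_i,\ y_j\in S_j]\ge\alpha$ for all $i,j\in[d]$.
\end{assumption}

Let $n^*(d,\kappa,\alpha,\eps)$ be the least $n$ with the following property. For every self-censoring model, some estimator using $n$ observations outputs a distribution within TV distance $\eps$ of $\gauss(\mu^*,\Sigma^*)$, whenever Assumption~\ref{as:pair} holds and $\Sigma^*$ has condition number at most $\kappa$.

\begin{restatable}{theorem}{thmmain}\label{th:main}
Let $d\ge30$, $\kappa\ge C$, $0<\alpha\le c$ and $0<\eps\le\min\{c,\alpha\kappa d\}$. Then
\[
n^*(d,\kappa,\alpha,\eps)=\Theta\left(\frac{d^2\kappa^2}{\alpha^3\eps^2}\right).
\]
The lower bound holds even if $\mu^*=0$ and every $S_i$ is an interval. The upper bound holds for all $d\ge2$, $\kappa\ge1$ and $\alpha,\eps\in(0,1]$.
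\end{restatable}

The condition $\eps\le\alpha\kappa d$ holds, for example, if $\eps\le\alpha$ or if $d\ge1/\alpha$. The hard instances for Theorem~\ref{th:main} hide most of the data. Our second result shows that $\kappa^2$ is needed even under light censoring of the most common kind.

\begin{restatable}{theorem}{thmlimit}\label{th:limit}
Let $0<q\le1/2$, $\kappa\ge C$, $0<\eps\le c$ and $d\ge C(\log\kappa)/q$. There is a self-censoring model in which each $S_i$ is a half-line or $\R$, together with a family of centered Gaussians of condition number at most $\kappa$, such that each coordinate is missing with probability at most $q$ and learning to TV distance $\eps$ requires
\[
\Omega\left(\frac{d^2\kappa^2}{\eps^2}\cdot\frac{q^4}{\log^2(1/q)}\right)\quad\text{samples.}
\]
\end{restatable}

Taking $q=1/200$ extends Theorem~\ref{th:main} to all $\alpha\le0.99$ once $d\ge C\log\kappa$. Taking $q=1/(100k)$ shows that, for any constant $k$, it does not help to assume that every $k$ coordinates are seen together with probability $0.99$.

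\subsubsection{THE SAMPLE COMPLEXITY OF MEAN ESTIMATION UNDER LINEAR THRESHOLDING}\label{sec:c2}

Here $\obs(y)=\{i:v_i^\top y\le b_i\}$, the covariance $\Sigma$ is known, and the error is measured in the norm $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$. The algorithm of \cite{BDGW25} uses two hypotheses. Our $k$ is their $\beta d$.

\begin{assumption}\label{as:k}
Under $\gauss(\mu^*,\Sigma)$, we have $\Pr[H\subseteq\obs(y)]\ge\alpha$ for every $H\subseteq[d]$ with $|H|\le k$.
\end{assumption}

\begin{assumption}\label{as:anchor}
Some set of coordinates, the anchors, is always seen. Given their values, every missingness pattern has conditional probability $0$ or at least $\gamma$.
\end{assumption}

\begin{restatable}{theorem}{thmmean}\label{th:mean}
Let $0<\eps\le1$ and $1\le k\le d$. Consider finding $\hat\mu$ with $\|\hat\mu-\mu^*\|_\Sigma\le\eps$ under linear thresholding, when Assumption~\ref{as:k} holds and $\Sigma$ has condition number at most $\kappa$.
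\begin{enumerate}
\item[(a)] If $\alpha\le1/2$, $\kappa\ge C$ and $d\ge Ck\log\kappa$, then $\Omega\big(\frac d{\eps^2}\big(\frac1\alpha+\frac\kappa{k^2}\big)\big)$ samples are necessary in the worst case, even under Assumption~\ref{as:anchor} with $\gamma=1$.
\item[(b)] Let $q=\log(1/\alpha)/k$. Without Assumption~\ref{as:anchor}, maximum likelihood succeeds with
\[
O\left(\frac{d(1+\kappa q^2)}{\alpha\eps^2}+\frac{d(1+\kappa q)^4}{\alpha^4\eps}\right)\quad\text{samples.}
\]
\end{enumerate}
\end{restatable}

For fixed $\alpha$ and $\eps\le(1+\kappa/k)^{-4}$, both bounds are of order $d(1+\kappa/k^2)/\eps^2$.

\subsection{OUR TECHNIQUES}

\paragraph{Self-censoring}
We build Gaussians with $\Omega(d)$ directions of variance about $1/\kappa$, each of which is almost never seen in full. The unknown parameters are the correlations between one half of these directions and the other half. Censoring keeps only a fraction $\eta$ of the information about each half, and therefore a fraction $\eta^2$ of the information about their correlations. This leads to a lower bound $d^2/(\eta^2\eps^2)$.

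For Theorem~\ref{th:main}, each direction lives on three coordinates, which are seen through windows of width $a\asymp\sqrt\alpha$. A window at the mode is hit with probability about $a$, and the log-density has slope $O(a)$ there. It therefore carries information $O(a^3)$ about a shift. We position the windows so that all eight missingness patterns obey this bound, which gives $\eta\asymp a^3/\kappa$. The number of hits does carry more information about the variance, so the bound is valid only for linear functions of the hidden direction. We handle the higher degrees by comparing the Hermite coefficients of the likelihood ratio with a balls-into-bins experiment.

The matching upper bound rests on a stability estimate for bivariate Gaussians restricted to an arbitrary product set.

\paragraph{Linear thresholding}
If each coordinate is missing with probability about $1/k$, then only about $d/k$ directions can lose most of their information. Each of them still keeps a fraction of order at least $\min\{1,k/\kappa\}$. The total cost is thus at most about $d+(d/k)(\kappa/k)$. The construction behind Theorem~\ref{th:limit} attains both limits at once.

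\subsection{RELATED WORK}

\paragraph{Learning from truncated or censored samples}
The closest work is \cite{BDGW25}, which builds on \cite{DGTZ18}. Our upper bounds use its reduction to pairs of coordinates and its observation that the negative log-likelihood is convex under linear thresholding. The idea of placing a nearly degenerate Gaussian away from the fully visible region appears in its two-dimensional example. Wu, Dimakis and Sanghavi \cite{WDS19} had obtained the bound $\tilde O(d^2\kappa^2/\eps^2)$ for rectified Gaussians, with a lower bound $\Omega(d/\eps^2)$. Their target is the law of the \emph{censored} vector, for which Jalal et al.\ \cite{JKURP23} reduced the dependence on $\kappa$ to a logarithm. Theorem~\ref{th:limit} shows that no such improvement is possible when the target is the underlying Gaussian.

\paragraph{Coarse data and unknown mechanisms}
Linear thresholding is a convex coarsening in the sense of \cite{FKKT21,KMZZZ26}. Those works estimate the mean without anchors, with bounds in terms of an information-preservation parameter. The new content of Theorem~\ref{th:mean} is the tight dependence on $\kappa$ and $k$. Recent lower bounds for missing data \cite{VPHK26,CKK26} concern unknown, adversarial mechanisms. In our instances the mechanism is fixed and known.

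\paragraph{Information contraction and minimum distance estimation}
Hiding a parameter in a cross-covariance and then contracting information is a standard approach in distributed estimation \cite{HLPS19,RYA25}. The $L^2$ form that we use is that of maximal correlation \cite{Wit75}. Our bivariate estimator is a weighted version of Yatracos' minimum distance estimator \cite{Yat85}. Bounding a mixed derivative through the four corners of a rectangle is a device from the theory of sublevel sets \cite{CCW99}.

\section{NOTATIONS AND PRELIMINARIES}\label{sec:prelim}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $S_T=\prod_{i\in T}S_i$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Let $h_0=1,\ h_1(x)=x,\ h_2,\dots$ be the orthonormal Hermite polynomials. For a multi-index $\bk$, put $h_\bk(u)=\prod_bh_{k_b}(u_b)$, $|\bk|=\sum_bk_b$ and $\bk!=\prod_bk_b!$. If $u$ and $\xi$ are jointly Gaussian standard normals with correlation $\rho$, then $\E[h_j(u)\mid\xi]=\rho^jh_j(\xi)$. Mehler's formula $\sum_jr^jh_j(x)^2=(1-r^2)^{-1/2}e^{rx^2/(1+r)}$ at $r=1/3$ gives
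\begin{equation}\label{eq:mehler}
h_j(x)^2\le2\cdot3^je^{x^2/4}.
\end{equation}

\begin{fact}\label{fact:known}
We use the following published results.
\begin{enumerate}
\item[(a)] \cite{DMR18} $\tv(\gauss(0,\Sigma_1),\gauss(0,\Sigma_2))\ge\frac1{100}\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$ for positive definite $\Sigma_1,\Sigma_2$.
\item[(b)] \cite{BL76} Let $g$ be $\gauss(\theta,I)$ conditioned on a convex subset, of positive relative volume, of an affine subspace. Let $P$ be the orthogonal projection onto the direction of that subspace. Then $\Var F(g)\le\E\|P\nabla F(g)\|^2$ for $C^1$ functions $F$. This includes the Gaussian Poincar\'e inequality.
\item[(c)] \cite{DS01} For an $r\times m$ standard Gaussian matrix with $r\le m$, each of the events $\sigma_{\min}\le\sqrt m-\sqrt r-s$ and $\sigma_{\max}\ge\sqrt m+\sqrt r+s$ has probability at most $e^{-s^2/2}$.
\item[(d)] \cite{DL01} If $\hat\nu$ is the empirical measure of $m$ independent samples from $\nu$, and $\mathcal Q$ has VC dimension $V$, then $\E\sup_{B\in\mathcal Q}|\hat\nu(B)-\nu(B)|^2\le CV/m$.
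\end{enumerate}
\end{fact}

\begin{restatable}[Fano]{fact}{factfano}\label{fact:fano}
Consider instances indexed by $\{\pm1\}^m$, where $m\ge17$. Suppose their targets are more than $2\eps$ apart in some metric whenever the indices differ in at least $m/4$ places. If the law $P$ of one observation satisfies $\kl(P\|P_0)\le K$ in every instance, for a fixed $P_0$, then estimating the target to within $\eps$ requires $m/(24K)$ samples.
\end{restatable}

Both self-censoring lower bounds use the same kind of family. Let $N\ge5$ and $\tau=300\eps\le1/12$. For $\Delta\in\{\pm\tau/N\}^{N\times N}$, draw
\[
(u,u')\sim\gauss(0,\Gamma_\Delta),\qquad\Gamma_\Delta=\begin{pmatrix}I_N&\Delta\\\Delta^\top&I_N\end{pmatrix}.
\]
Since $\|\Delta\|_F=\tau$, the eigenvalues of $\Gamma_\Delta$ lie in $[11/12,13/12]$. In a \emph{planted family}, $y$ is a fixed invertible linear function of $(u,u')$ and of further independent standard normals. We write $P_\Delta$ for the law of one observation, and $P_0$ for this law when $\Delta=0$.

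\begin{restatable}{lemma}{lemplanted}\label{lem:planted}
Every planted family has the following properties.
\begin{enumerate}
\item[(a)] If $\chi^2(P_\Delta\|P_0)\le K$ for all $\Delta$, then learning the law of $y$ to TV distance $\eps$ requires $N^2/(24K)$ samples.
\item[(b)] The density of $\gauss(0,\Gamma_\Delta)$ with respect to $\gauss(0,I)$ has the $L^2$ expansion
\[
L_\Delta=1+\sum_{m\ge1}\ \sum_{|\bk|=|\bl|=m}c_{\bk\bl}\,h_\bk(u)h_\bl(u'),\qquad c_{\bk\bl}^2\le\tau^{2m}\pi_m(\bk)\pi_m(\bl).
\]
Here $\pi_m(\bk)=m!/(\bk!N^m)$ is the law of the loads when $m$ balls are thrown uniformly into $N$ bins.
\end{enumerate}
\end{restatable}

\section{TIGHT BOUNDS UNDER SELF-CENSORING MISSINGNESS}\label{sec:self}

This section gives the two hard families and the matching estimator. The proofs are in Appendix~\ref{app:self}.

\subsection{THE LOWER BOUND FOR NARROW WINDOWS}

Let $0<\lambda\le1$ and $0<a\le c$. A \emph{window block} is built from independent standard normals $x,z,u$ as follows:
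\begin{equation}\label{eq:window}
y_1=x+\sqrt\lambda\,u,\quad y_2=x+z,\quad y_3=z;\qquad S_1=S_2=[0,a],\quad S_3=[1,1+a].
\end{equation}
We call $u$ its hidden variable. Every pair of coordinates is seen with probability of order $a^2$. However, $y_1-y_2+y_3=\sqrt\lambda u$, so all three are seen only if $u\ge1/(2\sqrt\lambda)$. The only window away from the mode belongs to $y_3$, which is independent of $y_1$.

\begin{restatable}{lemma}{lemwindow}\label{lem:window}
Let $O$ be the observation of a window block, and let $s_j(O)=\E[h_j(u)\mid O]$. Then
\[
\E s_1^2\le Ca^3\lambda\qquad\text{and}\qquad\E s_j^2\le C3^ja\lambda^2\quad\text{for }j\ge2.
\]
\end{restatable}

We now take $2N$ window blocks whose hidden variables are the coordinates of $(u,u')\sim\gauss(0,\Gamma_\Delta)$. The bound for $j\ge2$ has a worse power of $a$. It is needed only when two balls share a bin in Lemma~\ref{lem:planted}(b), which is rare.

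\begin{restatable}{lemma}{lemtensor}\label{lem:tensor}
For this planted family, $\chi^2(P_\Delta\|P_0)\le C\big(a^6\lambda^2\tau^2+a^2\lambda^4\tau^4/N^2\big)$.
\end{restatable}

With $a\asymp\sqrt\alpha$, $\lambda\asymp1/\kappa$ and $N\asymp d$, the first term dominates when $\eps\le\alpha\kappa d$. This gives the lower bound in Theorem~\ref{th:main}.

\subsection{THE LOWER BOUND FOR DETECTION LIMITS}

Under light censoring a small block is often seen in full, so we spread each hidden direction over many coordinates. Let $0<q\le1/2$, $0<\lambda\le1$ and $M\ge100$. Put
\[
t=\Phi^{-1}(1-q),\qquad\ell=\lceil20/q\rceil,\qquad r=\lfloor M/100\rfloor.
\]
Fix $R\in\R^{r\times M}$ whose column submatrices $R_G$ satisfy
\begin{equation}\label{eq:R}
\|R\|\le2,\qquad R_GR_G^\top\succeq I/9\quad\text{for all }G\subseteq[M]\text{ with }|G|\ge0.99M.
\end{equation}
A \emph{spread block} has $M\ell$ independent standard normal coordinates $g_{js}$, in $M$ groups of size $\ell$, and $r$ further coordinates
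\[
w=R\xi+\sqrt\lambda\,u,\qquad\text{where }\xi_j=\frac1{\sqrt\ell}\sum_{s=1}^\ell g_{js}.
\]
The hidden vector $u\in\R^r$ is independent of $g$. The vector $w$ is always seen.

\begin{restatable}{lemma}{lemspread}\label{lem:spread}
A matrix satisfying \eqref{eq:R} exists. The observation $O$ of a spread block has the following properties.
\begin{enumerate}
\item[(a)] Suppose $u\sim\gauss(0,I)$ and $g_{js}$ is seen exactly when $g_{js}\le t$. Then for every square-integrable $\psi$ with $\E\psi(u)=0$,
\[
\E\big[\E[\psi(u)\mid O]^2\big]\le\left(\frac{C\lambda\log(1/q)}q+e^{-cM}\right)\E\psi(u)^2.
\]
\item[(b)] Suppose $u\sim\gauss(\theta,I)$ and each $g_{js}$ is hidden with probability $q$, independently of everything else. Then the law $Q_\theta$ of $O$ satisfies $\kl(Q_\theta\|Q_0)\le(C\lambda/q+e^{-cM})\|\theta\|^2$.
\end{enumerate}
\end{restatable}

Theorem~\ref{th:limit} follows from part (a) by planting correlations between two spread blocks. Part (b) is used in Section~\ref{sec:mean}.

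\subsection{A MATCHING ESTIMATOR}\label{sec:estimator}

The upper bound needs to know how far apart two Gaussians can be if they nearly agree on the visible region. For a bivariate density $f$ and a nonempty $T\subseteq\{1,2\}$, let $f_T$ be its marginal on $T$.

\begin{restatable}{lemma}{lemstable}\label{lem:stable}
Let $f$ and $f'$ be the densities of nondegenerate bivariate Gaussians $\gauss(\mu,\Sigma)$ and $\gauss(\mu',\Sigma')$. Let $S_1,S_2\subseteq\R$ be measurable, and put $p_T=\int_{S_T}f_T$. Suppose that $p_{\{1,2\}}\ge\alpha$, that $0<\delta\le c$, and that
\[
\int_{S_T}|f_T-f'_T|\le\alpha\delta\,p_T\qquad\text{for }T=\{1\},\{2\},\{1,2\}.
\]
Then $|\mu_i'-\mu_i|\le C\delta\sqrt{\Sigma_{ii}}$ and $|\Sigma'_{ij}-\Sigma_{ij}|\le C\delta\sqrt{\Sigma_{ii}\Sigma_{jj}}$ for all $i,j\in\{1,2\}$.
\end{restatable}

For each pair $i<j$ the estimator proceeds as follows, with $T$ ranging over $\{i\},\{j\},\{i,j\}$. Let $\hat P_T(B)$ be the fraction of the $n$ observations in which $T$ is seen and $y_T\in B$, and let $\hat p_T=\hat P_T(\R^T)$. For a bivariate Gaussian density $f$, let $P_{f,T}(B)=\int_{B\cap S_T}f_T$. Let $\mathcal Q$ be the class of sets $\{Q>0\}$, where $Q$ is a polynomial of degree at most two, and write $\|\nu\|_{\mathcal Q}=\sup_{B\in\mathcal Q}|\nu(B)|$. Choose $\hat f^{ij}$ to minimize
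\begin{equation}\label{eq:J}
J(f)=\sum_T\frac{\|\hat P_T-P_{f,T}\|_{\mathcal Q}}{\hat p_T}
\end{equation}
to within $1/n$. Read $\hat\Sigma_{ij}=\hat\Sigma_{ji}$ from $\hat f^{ij}$, and read $\hat\mu_i$ and $\hat\Sigma_{ii}$ from any one pair containing $i$. Output $\gauss(\hat\mu,\hat\Sigma)$. The output is arbitrary if some $\hat p_T$ vanishes or $\hat\Sigma$ is not positive definite.

Each pair is seen about $\alpha n$ times or more, so the relative error of the fit is $O(1/\sqrt{\alpha n})$. Lemma~\ref{lem:stable} turns this into a parameter error $O(1/\sqrt{\alpha^3n})$.

\section{TIGHT BOUNDS UNDER LINEAR THRESHOLDING MISSINGNESS}\label{sec:mean}

The proofs for this section are in Appendix~\ref{app:mean}.

\paragraph{Lower bound}
We take one spread block with $q=1/(2k)$ and give each $g_{js}$ its own anchor, which decides whether $g_{js}$ is seen. There are $r\asymp d/k$ hidden directions. By Lemma~\ref{lem:spread}(b), an observation carries information $O(k/\kappa)$ about each of them.

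\paragraph{Upper bound}
Let $\Pi_A$ be the orthogonal projection onto the span of $\{\Sigma^{1/2}e_i:i\in A\}$. Seeing $y_A$ is the same as seeing $\Pi_A\Sigma^{-1/2}y$. The next lemma holds for any missingness model.

\begin{restatable}{lemma}{leminfo}\label{lem:info}
Suppose Assumption~\ref{as:k} holds and $\Sigma$ has condition number at most $\kappa$. Let $q=\log(1/\alpha)/k$ and $F=\E\,\Pi_{\obs(y)}$. Then
\[
F\succeq\frac\alpha{1+2\kappa q}\,I\qquad\text{and}\qquad\tr F^{-1}\le\frac{4d(1+\kappa q^2)}\alpha.
\]
\end{restatable}

The first bound is a strong convexity estimate, and by itself it leads to $\kappa/k$. The sharp factor $\kappa/k^2$ comes from the second bound, through the following guarantee.

\begin{restatable}{lemma}{lemmle}\label{lem:mle}
Under linear thresholding, suppose $F\succeq\omega I$ with $\omega>0$, and let $0<\eps\le1$. If
\[
n\ge C\left(\frac{\tr F^{-1}}{\eps^2}+\frac d{\omega^4\eps}\right),
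\]
then with probability at least $0.9$ the maximum likelihood estimate exists and satisfies $\|\hat\mu-\mu^*\|_\Sigma\le\eps$.
\end{restatable}

\section{DISCUSSION AND FUTURE WORK}

For constant $\alpha\le0.99$ and $d\ge C\log\kappa$, the polynomial-time self-censoring algorithm of \cite{BDGW25} has optimal sample complexity up to logarithms. In the worst case, nothing more is gained by looking at more than two coordinates at a time.

Several questions remain. We have not analyzed the running time of the estimator \eqref{eq:J}. We do not determine $n^*$ when $\alpha<\eps/(\kappa d)$ or when $\alpha\to1$. In the latter regime, Theorems~\ref{th:limit} and~\ref{th:mean} suggest the rate $d^2(1+\kappa(1-\alpha)^2)^2/\eps^2$ for large $d$, up to logarithms, but we have no such upper bound. For mean estimation, the joint dependence on $\alpha$ and $\kappa$ is open, as is the need for the $1/\eps$ term in Theorem~\ref{th:mean}(b).

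\appendix

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:prelim}}

\factfano*
\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. A greedy choice therefore gives at least $e^{m/8}$ indices at pairwise distance at least $m/4$. A successful estimate identifies the index among these. For a uniform index, the mutual information with $n$ observations is at most $nK$. Fano's inequality gives $\frac23\cdot\frac m8\le nK+\log2$, and so $nK\ge m/24$.
\end{proof}

\lemplanted*
\begin{proof}
(a) If $\Delta$ and $\Delta'$ differ in at least $N^2/4$ entries, then $\|\Gamma_\Delta-\Gamma_{\Delta'}\|_F\ge\sqrt2\tau$. As $\|\Gamma_\Delta\|\le13/12$, Fact~\ref{fact:known}(a) shows that the two laws of $(u,u')$ are at TV distance at least $\tau/100=3\eps$. The two laws of $y$ are at the same distance. Apply Fact~\ref{fact:fano} and $\kl\le\chi^2$.

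(b) Since $\Gamma_\Delta\prec2I$, the density is in $L^2$. Its Hermite coefficients are $c_{\bk\bl}=\E_\Delta[h_\bk(u)h_\bl(u')]$. The generating function $\sum_\bk h_\bk(u)s^\bk/\sqrt{\bk!}=e^{s^\top u-\|s\|^2/2}$ gives
\[
\sum_{\bk,\bl}c_{\bk\bl}\frac{s^\bk t^\bl}{\sqrt{\bk!\,\bl!}}=e^{s^\top\Delta t}.
\]
The coefficient of $s^\bk t^\bl$ on the right vanishes unless $|\bk|=|\bl|$. If both equal $m$, its absolute value is at most the corresponding coefficient of $(\tau/N)^m(\sum_bs_b)^m(\sum_bt_b)^m/m!$, which is $(\tau/N)^mm!/(\bk!\,\bl!)$. Hence $c_{\bk\bl}^2\le(\tau/N)^{2m}(m!)^2/(\bk!\,\bl!)$, as claimed.
\end{proof}

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:self}}\label{app:self}

\subsection{NARROW WINDOWS}

\lemwindow*
\begin{proof}
For $T\subseteq\{1,2,3\}$, let $f_T$ be the density of $y_T$, with $f_\emptyset=1$. Put $m_{j,T}=f_T\cdot\E[h_j(u)\mid y_T]$. Let $p(A,y_A)$ be the density of the observation. Expanding $\prod_{i\notin A}(1-\mathbf 1[y_i\in S_i])$ gives, for $y_A\in S_A$ and $j\ge0$,
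\begin{equation}\label{eq:ie}
p(A,y_A)\,s_j(A,y_A)=\sum_{T\supseteq A}(-1)^{|T\setminus A|}\int_{S_{T\setminus A}}m_{j,T}\,dy_{T\setminus A}.
\end{equation}
The domain of integration has volume $a^{|T\setminus A|}$. We first bound $m_{j,T}$ on $S_T$.

\emph{The case $|T|\le2$.} The covariance of $y_T$ has eigenvalues in $[c,C]$, so $c\le f_T\le C$ on $S_T$. If $1\notin T$, then $y_T$ is independent of $u$, and $m_{j,T}=0$ for $j\ge1$. Otherwise $\E[h_j(u)\mid y_T]=\rho^jh_j(\xi)$, where
\[
(\rho^2,\xi)=\left(\frac\lambda{1+\lambda},\frac{y_1}{\sqrt{1+\lambda}}\right)\text{ for }T=\{1\},\{1,3\},\qquad
(\rho^2,\xi)=\left(\frac\lambda{\frac12+\lambda},\frac{y_1-y_2/2}{\sqrt{\frac12+\lambda}}\right)\text{ for }T=\{1,2\}.
\]
In each case $\rho^2\le\min\{1,2\lambda\}$, and $|\xi|\le2a$ on $S_T$. By \eqref{eq:mehler}, on $S_T$ we have
\begin{equation}\label{eq:small}
|m_{1,T}|\le Ca\sqrt\lambda,\qquad|m_{j,T}|\le C3^{j/2}\lambda\quad(j\ge2).
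\end{equation}

\emph{The case $T=\{1,2,3\}$.} Here $u=(y_1-y_2+y_3)/\sqrt\lambda$ and $f_T=\lambda^{-1/2}\phi(y_2-y_3)\phi(y_3)\phi(u)$. On $S_T$ we have $u\ge1/(2\sqrt\lambda)$, so $f_Te^{u^2/4}\le\lambda^{-1/2}e^{-1/(16\lambda)}\le C\lambda^2$. By \eqref{eq:mehler}, for all $j\ge0$ we have on $S_T$
\begin{equation}\label{eq:full}
|m_{j,T}|\le C3^{j/2}\lambda^2,\qquad f_T\,h_j(u)^2\le C3^j\lambda^2.
\end{equation}

The second bound in \eqref{eq:full} shows that complete observations contribute at most $C3^ja^3\lambda^2$ to $\E s_j^2$. This is within both claimed bounds. Now let $|A|\le2$. Equation \eqref{eq:ie} with $j=0$ gives $p(A,y_A)\ge f_A(y_A)-Ca\ge c$, because $a$ is small. Substituting \eqref{eq:small} and \eqref{eq:full} into \eqref{eq:ie} then gives, for $j\ge2$,
\[
\begin{array}{lll}
|s_1|\le Ca\sqrt\lambda,&\quad|s_j|\le C3^{j/2}\lambda&\quad\text{if }|A|\in\{1,2\},\\[3pt]
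|s_1|\le Ca^2\sqrt\lambda,&\quad|s_j|\le C3^{j/2}a\lambda&\quad\text{if }A=\emptyset.
\end{array}
\]
Since $\Pr[A\ne\emptyset]\le Ca$, the lemma follows.
\end{proof}

\lemtensor*
\begin{proof}
Let $O_b$ and $O'_b$ be the observations of the blocks with hidden variables $u_b$ and $u'_b$. The ratio $dP_\Delta/dP_0$ is the conditional expectation of $L_\Delta$ given the observation, computed under $\Delta=0$. Under that law the blocks are independent, so
\[
\frac{dP_\Delta}{dP_0}-1=\sum_{m\ge1}\ \sum_{|\bk|=|\bl|=m}X_{\bk\bl},\qquad X_{\bk\bl}=c_{\bk\bl}\prod_bs_{k_b}(O_b)\,s_{l_b}(O_b').
\]
We have $s_0=1$ and $\E s_j=0$ for $j\ge1$. Hence terms for which $(\bk,\bl)$ has different supports are orthogonal. Over the pairs with a given support, $\sum2^{-|\bk|-|\bl|}\le1$, so Cauchy--Schwarz gives $\E(\sum X_{\bk\bl})^2\le\sum2^{|\bk|+|\bl|}\E X_{\bk\bl}^2$. By Lemma~\ref{lem:planted}(b),
\[
\chi^2(P_\Delta\|P_0)\le\sum_{m\ge1}(2\tau)^{2m}W_m^2,\qquad W_m=\sum_{|\bk|=m}\pi_m(\bk)\prod_b\E s_{k_b}^2.
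\]
Every factor $\E s_j^2$ is at most $1$. In the balls-into-bins experiment, keep only the factor for the bin of the first ball. If that ball is alone, the factor is at most $Ca^3\lambda$ by Lemma~\ref{lem:window}. The ball shares its bin with probability at most $(m-1)/N$, and then the factor is at most $C3^ma\lambda^2$. Thus
\[
\chi^2(P_\Delta\|P_0)\le Ca^6\lambda^2\sum_{m\ge1}(2\tau)^{2m}+\frac{Ca^2\lambda^4}{N^2}\sum_{m\ge2}(m-1)^2(6\tau)^{2m}.
\]
As $6\tau\le1/2$, the two sums are $O(\tau^2)$ and $O(\tau^4)$.
\end{proof}

\subsection{THE ESTIMATOR AND THE PROOF OF THEOREM~\ref{th:main}}

\lemstable*
\begin{proof}
After an affine change of each coordinate, we may assume that $f$ has standard normal marginals and correlation $\rho$.

\emph{Step 1: the marginals.} Fix a coordinate, and let $\gauss(m,\sigma^2)$ be its law under $f'$. The log-ratio of the two marginal densities is
\[
Q(x)=-\log\sigma-\frac{(x-m)^2}{2\sigma^2}+\frac{x^2}2.
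\]
By Markov's inequality, $|e^Q-1|\le2\alpha\delta$ on a set of standard Gaussian mass at least $\alpha/2$. On that set $|Q|\le4\alpha\delta$. The set $\{|Q|\le4\alpha\delta\}$ is a union of at most two intervals, so one of them has mass at least $\alpha/4$. Let $x_1<x_2$ cut this interval into three parts of equal mass. By Cauchy's mean value theorem, some $x_0\in(x_1,x_2)$ satisfies
\[
\frac{|Q'(x_0)|}{\phi(x_0)}=\frac{|Q(x_2)-Q(x_1)|}{\Phi(x_2)-\Phi(x_1)}\le96\delta.
\]
Moreover $\alpha/12\le1-\Phi(|x_0|)\le2\phi(x_0)$. So both $|Q(x_0)|$ and $|Q'(x_0)|$ are at most $C\delta\phi(x_0)$. Put $z=(x_0-m)/\sigma^2=x_0-Q'(x_0)$. Then
\[
\log\sigma+\frac{(\sigma^2-1)z^2}2=\frac{x_0^2-z^2}2-Q(x_0).
\]
The two terms on the left have the same sign. Therefore $|\log\sigma|\le C\delta(1+|x_0|)\phi(x_0)\le C\delta$. Since $m=(1-\sigma^2)x_0+\sigma^2Q'(x_0)$, we also get $|m|\le C\delta(1+x_0^2)\phi(x_0)\le C\delta$.

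\emph{Step 2: a square on which $f$ is nearly a product.} Write $S=S_1\times S_2$, $p=p_{\{1,2\}}$ and $w=\sqrt{1-\rho^2}$. Tile the plane by axis-parallel squares $D$ of side $w$. Put $M_D=w^2\sup_Df$ and $p_D=\int_{S\cap D}f$. Each square has diameter at most $2$ in the norm $\|\cdot\|_\Sigma$, so
\[
\sum_DM_D\le\int_{\R^2}\frac{e^{-(\|y\|_\Sigma-2)_+^2/2}}{2\pi w}\,dy=\int_0^\infty re^{-(r-2)_+^2/2}\,dr\le6.
\]
Hence the squares with $p_D\ge pM_D/12$ carry at least half of the mass $p$. One of these squares must satisfy
\begin{equation}\label{eq:square}
\int_{S\cap D}|f-f'|\le2\alpha\delta\,p_D.
\end{equation}
Fix this square, and let $(\bar x,\bar y)$ be one of its corners. We can write $f(x,y)$ as a function of $x$, times a function of $y$, times $\exp(\rho(x-\bar x)(y-\bar y)/w^2)$. The last factor lies in $[1/e,e]$ on $D$. Because $S\cap D$ is a product set, the density $f/p_D$ on $S\cap D$ is within a factor $e^2$ of a product $\nu_1(x)\nu_2(y)$ of probability densities. Their suprema $B_1,B_2$ satisfy
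\[
B_1B_2\le\frac{e^2\sup_Df}{p_D}\le\frac{12e^2}{\alpha w^2}.
\]

\emph{Step 3: the correlation.} Draw $X_1,X_2\sim\nu_1$ and $Y_1,Y_2\sim\nu_2$ independently. With probability at least $(3/4)^2>1/2$, both $|X_1-X_2|\ge1/(8B_1)$ and $|Y_1-Y_2|\ge1/(8B_2)$. By \eqref{eq:square}, at each of the four points $(X_i,Y_j)$ the quantity $|f'/f-1|$ has mean at most $2e^2\alpha\delta$. It thus exceeds $16e^2\alpha\delta$ with probability at most $1/8$. Consequently there is an axis-parallel rectangle of area at least $c\alpha w^2$ with $|\log(f'/f)|\le C\alpha\delta$ at all four corners.

Let $\sigma_1,\sigma_2,\rho'$ be the standard deviations and the correlation of $f'$, and let $\psi(r)=r/(1-r^2)$. The coefficient of $xy$ in the quadratic $\log(f'/f)$ is
\[
\vartheta=\frac{\psi(\rho')}{\sigma_1\sigma_2}-\psi(\rho).
\]
The alternating sum of $\log(f'/f)$ over the four corners equals $\pm\vartheta$ times the area. Hence $|\vartheta|\le C\delta/w^2$. Step 1 gives $|\sigma_1\sigma_2-1|\le C\delta$, and $|\psi(\rho)|\le1/w^2$. So $|\psi(\rho')-\psi(\rho)|\le C\delta/w^2$. On the other hand, $1+\rho\rho'\ge1-|\rho'|\ge(1-\rho'^2)/2$, which gives
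\[
|\psi(\rho')-\psi(\rho)|=\frac{|\rho'-\rho|(1+\rho\rho')}{w^2(1-\rho'^2)}\ge\frac{|\rho'-\rho|}{2w^2}.
\]
Thus $|\rho'-\rho|\le C\delta$. Together with Step 1, this proves the lemma.
\end{proof}

\thmmain*
\begin{proof}
\emph{Lower bound.} Take $N=\lfloor d/6\rfloor$ and the planted family of $2N$ window blocks. Fill the remaining coordinates with independent standard normals that are always seen. They do not change any divergence.

In each block, $y$ is a fixed invertible linear function of $(x,z,\sqrt\lambda u)$. So the covariance has condition number at most $C_1/\lambda$ for an absolute constant $C_1$. Set $\lambda=C_1/\kappa$. Coordinates in different blocks have covariance at most $1/12$ in absolute value. Together with \eqref{eq:window}, this shows that every $2\times2$ principal submatrix of the covariance has eigenvalues in $[c,C]$. Hence every pair is seen with probability at least $c_1a^2$ for an absolute constant $c_1$. Set $a=\sqrt{\alpha/c_1}$, so that Assumption~\ref{as:pair} holds. The hypotheses on $\kappa$, $\alpha$ and $\eps$ make $\lambda$, $a$ and $\tau$ admissible.

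The condition $\eps\le\alpha\kappa d$ gives $\lambda\tau/N\le Ca^2$. By Lemma~\ref{lem:tensor}, $\chi^2(P_\Delta\|P_0)\le C\alpha^3\eps^2/\kappa^2$. Lemma~\ref{lem:planted}(a) now gives $n^*\ge cd^2\kappa^2/(\alpha^3\eps^2)$.

\emph{Upper bound.} We analyze the estimator of Section~\ref{sec:estimator}. Fix a pair $i<j$ with true density $f$, and let $p_T=\int_{S_T}f_T\ge\alpha$. Let $\nu$ be the law of $y_T$ given that $T$ is seen. Let $\hat\nu$ be its empirical version, based on $n\hat p_T$ points. Then
\[
\|\hat P_T-P_{f,T}\|_{\mathcal Q}\le\hat p_T\|\hat\nu-\nu\|_{\mathcal Q}+|\hat p_T-p_T|,
\]
where the first term is zero if $\hat p_T=0$. The class $\mathcal Q$ has VC dimension at most $6$. Applying Fact~\ref{fact:known}(d) conditionally on $\hat p_T$ shows that the right side has second moment at most $Cp_T/n$. Hence
\[
Z_{ij}=\frac1n+\sum_T\frac{\|\hat P_T-P_{f,T}\|_{\mathcal Q}}{p_T}\qquad\text{satisfies}\qquad\E Z_{ij}^2\le\frac C{\alpha n}.
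\]
Put $\delta_{ij}=12Z_{ij}/\alpha$, and let $c_2$ be a small absolute constant. If $n\ge Cd^2\kappa^2/(\alpha^3\eps^2)$ with $C$ large enough, Markov's inequality shows that with probability at least $0.9$,
\[
\sum_{i<j}\delta_{ij}^2\le(c_2\eps/\kappa)^2.
\]

Work on this event. Then $Z_{ij}\le1/2$, so $p_T/2\le\hat p_T\le3p_T/2$. Write $\hat f=\hat f^{ij}$. The sets $\{f_T>\hat f_T\}$ and $\{f_T<\hat f_T\}$ belong to $\mathcal Q$. Therefore
\[
\sum_T\frac1{p_T}\int_{S_T}|f_T-\hat f_T|\le\sum_T\frac{2\|P_{f,T}-P_{\hat f,T}\|_{\mathcal Q}}{p_T}\le3\big(J(f)+J(\hat f)\big)\le6J(f)+\frac3n\le12Z_{ij}=\alpha\delta_{ij}.
\]
Apply Lemma~\ref{lem:stable} to every pair and sum the squared errors. With $\lambda_{\max}=\|\Sigma^*\|$, we obtain
\[
\|\hat\Sigma-\Sigma^*\|_F\le Cc_2\lambda_{\max}\eps/\kappa,\qquad\|\hat\mu-\mu^*\|\le Cc_2\sqrt{\lambda_{\max}}\,\eps/\kappa.
\]
So $\|\Sigma^{*-1/2}\hat\Sigma\Sigma^{*-1/2}-I\|_F$ and $\|\hat\mu-\mu^*\|_{\Sigma^*}$ are at most $Cc_2\eps$. For small $c_2$, the matrix $\hat\Sigma$ is positive definite and the KL divergence between the two Gaussians is at most $\eps^2$. Pinsker's inequality completes the proof.
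\end{proof}

\subsection{DETECTION LIMITS}

\lemspread*
\begin{proof}
Let $\sqrt M\,R$ be a standard Gaussian matrix, and use Fact~\ref{fact:known}(c) with $s=\sqrt M/2$. There are at most $e^{0.06M}$ sets $G$, and $\sqrt{0.99}-0.1-0.5>1/3$. So \eqref{eq:R} fails with probability at most $(e^{0.06M}+1)e^{-M/8}<1$.

In both parts, let $G$ be the set of groups with at least three missing coordinates. The number missing in a group is binomial with mean at least $20$. By a Chernoff bound, each group lies outside $G$ with probability at most $1/200$, independently of the others. Call the pattern \emph{good} if $|G|\ge0.99M$. By Hoeffding's inequality, the pattern is good except with probability $e^{-cM}$.

(a) Let $V$ record the pattern and all values $g_{js}$, except for the first three missing values in each group of $G$. Then $V$ is independent of $u$, and $O$ is a function of $(V,w)$. It suffices to bound the second moment of $\E[\psi(u)\mid V,w]$. Patterns that are not good contribute at most $e^{-cM}\E\psi^2$.

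Condition on a value of $V$ with a good pattern. For $j\in G$, let $\zeta_j$ be the sum of the three unrecorded overshoots $g_{js}-t$. The overshoots are independent, with density $e^{-tx-x^2/2}/Z$ on $x>0$, where $Z=(1-\Phi(t))/\phi(t)\ge1/(1+t)$. So the $\zeta_j$ are independent, with density
\[
p(s)=Z^{-3}s^2e^{-ts}\int e^{-s^2\|v\|^2/2}\,dv_1\,dv_2\qquad(s>0).
\]
The integral is over $v\in\R^3_{\ge0}$ with $v_1+v_2+v_3=1$. Extended by zero, $p$ is $C^1$ on $\R$. For $s>0$ it satisfies $|(\log p)'(s)|\le2/s+t+s$ and $p(s)\le s^2/(2Z^3)$. Splitting the integral at $s=Z$ gives $\E\zeta_j^{-2}\le2/Z^2$. Each overshoot is stochastically dominated by a half-normal variable, so $\E\zeta_j^2\le9$. The scores $(\log p)'(\zeta_j)$ are therefore independent and centered, with variance
\[
J_0\le C(1+t)^2\le C\log(1/q).
\]

Let $B=\sqrt{\lambda\ell}\,R_G^\top(R_GR_G^\top)^{-1}$. By \eqref{eq:R}, $\|B\|^2\le9\lambda\ell$. For a vector $w_0$ determined by $V$, we have
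\[
w=w_0+\ell^{-1/2}R_G(\zeta+Bu).
\]
Let $H$ be a bounded function of $w$, and put $\bar H(u)=\E[H\mid u]$. Differentiating the translated density of $\zeta$ gives
\[
\nabla\bar H(u)=-B^\top\E\big[H\cdot((\log p)'(\zeta_j))_{j\in G}\bigm|u\big].
\]
Bessel's inequality yields $\|\nabla\bar H(u)\|^2\le9\lambda\ell J_0\,\E[H^2\mid u]$. By the Poincar\'e inequality, $\Var\bar H\le9\lambda\ell J_0\,\E H^2$. Since $\psi$ is centered,
\[
(\E[\psi H])^2=(\E[\psi\bar H])^2\le9\lambda\ell J_0\,\E\psi^2\,\E H^2.
\]
Bounded functions are dense in $L^2$. So, conditionally on $V$, the second moment of $\E[\psi\mid V,w]$ is at most $9\lambda\ell J_0\,\E\psi^2$. Averaging over $V$ proves (a).

(b) The law of the pattern and of the visible $g_{js}$ does not depend on $\theta$. Given these, $w$ is Gaussian, and $\theta$ shifts its mean by $\sqrt\lambda\theta$. Its covariance does not depend on $\theta$ and is at least $\lambda I+R_GR_G^\top/\ell$. The conditional divergence is thus at most $9\lambda\ell\|\theta\|^2/2$ for a good pattern, and at most $\|\theta\|^2/2$ for any pattern. The chain rule gives (b).
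\end{proof}

\thmlimit*
\begin{proof}
Let $M=\lfloor d/(4\ell)\rfloor$ and $N=r$, so that $N\ge\max\{5,cqd\}$. Take two spread blocks with hidden vectors $(u,u')\sim\gauss(0,\Gamma_\Delta)$, and let each $g_{js}$ be seen on $(-\infty,t]$. Pad to dimension $d$ with independent standard normals that are always seen. This is a planted family, and each coordinate is missing with probability $q$ or $0$.

The map $(g,\sqrt\lambda u)\mapsto(g,w)$ and its inverse have norm at most $3$. So the condition number is at most $C_1/\lambda$, and we set $\lambda=C_1/\kappa$. The hypothesis on $d$ gives $e^{-cM}\le1/\kappa$. Let $U$ be the operator $\psi\mapsto\E[\psi(u)\mid O]$ on centered functions, for one block. By Lemma~\ref{lem:spread}(a),
\[
\|U\|^2\le\eta:=\frac{C\log(1/q)}{q\kappa}.
\]
By Lemma~\ref{lem:planted}(b), $L_\Delta-1$ lies in the tensor product of the two spaces of centered functions. Its squared norm is at most $\sum_{m\ge1}\tau^{2m}\le2\tau^2$. The blocks are independent when $\Delta=0$, so $dP_\Delta/dP_0-1=(U\otimes U)(L_\Delta-1)$. Hence $\chi^2(P_\Delta\|P_0)\le2\eta^2\tau^2$. By Lemma~\ref{lem:planted}(a), at least $N^2/(48\eta^2\tau^2)$ samples are required, which is the stated bound.
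\end{proof}

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:mean}}\label{app:mean}

\leminfo*
\begin{proof}
Write $A=\obs(y)$, and let $v$ be a unit vector. Suppose first that $q>1/2$. With $x=\Sigma^{1/2}v$, we have $v^\top\Pi_Av=x_A^\top\Sigma_{AA}^{-1}x_A\ge\|x_A\|^2/\|\Sigma\|$. Each coordinate is seen with probability at least $\alpha$. So $F\succeq(\alpha/\kappa)I$, which implies both claims.

Now let $q\le1/2$. Start from $H=\emptyset$. As long as some $i$ has $\Pr[i\notin A\mid H\subseteq A]>q$, add it to $H$. After $k$ additions we would have $\Pr[H\subseteq A]<(1-q)^k\le\alpha$, contrary to Assumption~\ref{as:k}. So the process stops with $|H|<k$, and $\Pr[H\subseteq A]\ge\alpha$. Let $\E'$ denote expectation given $H\subseteq A$. Let $q_i\le q$ be the conditional probability that coordinate $i$ is missing, and put $F'=\E'\Pi_A$. Then $F\succeq\alpha F'$.

Let $z=\Sigma^{-1/2}v$ and $\tilde z_i=z_i\mathbf 1[i\in A]/(1-q_i)$. The vector $\tilde v=\Sigma^{1/2}\tilde z$ lies in the range of $\Pi_A$. It satisfies $\E'\tilde v=v$ and
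\[
\E'\|\tilde v-v\|^2\le\|\Sigma\|\sum_iz_i^2\frac{q_i}{1-q_i}\le2\kappa q.
\]
By Cauchy--Schwarz, $1=(\E'\langle\tilde v,\Pi_Av\rangle)^2\le(1+2\kappa q)\,v^\top F'v$. This proves the first claim.

The eigenvalues $\varphi_i$ of $F'$ thus lie in $[(1+2\kappa q)^{-1},1]$. Also $\sum_i(1-\varphi_i)=\E'(d-|A|)\le qd$. Therefore
\[
\tr F'^{-1}=d+\sum_i\frac{1-\varphi_i}{\varphi_i}\le d+qd(1+2\kappa q),
\]
which proves the second claim.
\end{proof}

\lemmle*
\begin{proof}
Put $g=\Sigma^{-1/2}y\sim\gauss(\theta^*,I)$. An observation with pattern $A$ says that $g$ lies in a convex subset $K$ of an affine subspace parallel to $\ker\Pi_A$. Almost surely $K$ has positive volume in that subspace, where a single point is given volume one if $A=[d]$. Up to a term free of $\theta$, the negative log-likelihood is $\cL_K(\theta)=-\log\int_Ke^{-\|g-\theta\|^2/2}dg$. Its derivatives are
\[
\nabla\cL_K(\theta)=\theta-\E_\theta[g\mid K],\qquad\nabla^2\cL_K(\theta)=I-\Cov_\theta(g\mid K).
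\]
Fact~\ref{fact:known}(b), applied to linear functions, gives $\Pi_A\preceq\nabla^2\cL_K\preceq I$.

For unit vectors $h$ and $v$, the derivative of $\Var_\theta(v^\top g\mid K)$ in direction $h$ is the conditional covariance of $h^\top g$ and $(v^\top(g-\E_\theta[g\mid K]))^2$. By Fact~\ref{fact:known}(b), these have variances at most $1$ and $4$. So the Hessian is $2$-Lipschitz in spectral norm.

Let $\cI=\E\nabla^2\cL_K(\theta^*)$, so that $F\preceq\cI\preceq I$. At $\theta^*$ the gradient has mean zero, and its covariance is $\cI$ by the law of total covariance. Let $\cL$ be the average of $\cL_K$ over the $n$ observations, and put $s=\sqrt{30d/n}$. Three applications of Markov's inequality show that, with probability at least $0.9$,
\[
\|\nabla\cL(\theta^*)\|\le s,\qquad\|\nabla^2\cL(\theta^*)-\cI\|_F\le s,\qquad\|\cI^{-1}\nabla\cL(\theta^*)\|^2\le\frac{30\tr F^{-1}}n.
\]
The hypothesis on $n$ gives $s\le\omega^2/100$, and $\omega\le1$. So $\nabla^2\cL\succeq(\omega/2)I$ on the ball of radius $\omega/8$ around $\theta^*$. Since $\cL$ is convex and $2s/\omega<\omega/8$, it has a unique minimizer $\theta^*+e$, and $\|e\|\le2s/\omega$. Expanding the equation $\nabla\cL(\theta^*+e)=0$ gives
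\[
\|\nabla\cL(\theta^*)+\cI e\|\le s\|e\|+\|e\|^2\le6s^2/\omega^2.
\]
Hence $\|\hat\mu-\mu^*\|_\Sigma=\|e\|\le\sqrt{30\tr F^{-1}/n}+6s^2/\omega^3\le\eps$.
\end{proof}

\thmmean*
\begin{proof}
Part (b) follows from Lemmas~\ref{lem:info} and~\ref{lem:mle} with $\omega=\alpha/(1+2\kappa q)$.

For (a), take one spread block with missing probability $1/(2k)$, with $M=\lfloor d/(4\ell)\rfloor$, and with $u\sim\gauss(\theta,I_r)$. For each $g_{js}$, add an independent standard normal anchor $z_{js}$, and let $g_{js}$ be seen exactly when $z_{js}\le t$. Pad to dimension $d$ with independent standard normals. All coordinates other than the $g_{js}$ are always seen, by the choice $v_i=0$ and $b_i=0$.

The anchors determine the pattern, so Assumption~\ref{as:anchor} holds with $\gamma=1$. By a union bound, any $k$ coordinates are seen together with probability at least $1/2\ge\alpha$. The covariance does not depend on $\theta$. As in the proof of Theorem~\ref{th:limit}, its condition number is at most $\kappa$ for $\lambda=C_1/\kappa$, and we have $r\ge\max\{17,cd/k\}$ and $e^{-cM}\le1/\kappa$.

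The Mahalanobis distance between the means for $\theta$ and $\theta'$ is $\|\theta-\theta'\|$. Let $\theta$ range over $\{\pm3\eps/\sqrt r\}^r$. Two such vectors that differ in at least $r/4$ places are at distance at least $3\eps$. Given the pattern, the anchors are independent of the rest of the observation, and their law does not depend on $\theta$. So Lemma~\ref{lem:spread}(b) bounds the divergence from the instance $\theta=0$ by $Ck\eps^2/\kappa$. Fact~\ref{fact:fano} gives the lower bound $cd\kappa/(k^2\eps^2)$.

Finally, take $\Sigma=I$ and $\mu^*=(0,\theta)$ with $\theta\in\{\pm3\eps/\sqrt{d-1}\}^{d-1}$. Let $y_1$ be always seen, and let all other coordinates be seen exactly when $y_1\le\Phi^{-1}(\alpha)$. Both assumptions hold, with $\gamma=1$. The divergence from $\theta=0$ is $9\alpha\eps^2/2$, so Fact~\ref{fact:fano} gives the lower bound $cd/(\alpha\eps^2)$. The larger of the two bounds is at least half their sum.
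\end{proof}

\end{document}
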